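# LYAPUNOV CHARACTERIZATIONS OF INPUT-TO-OUTPUT STABILITY FOR TOTALLY FORWARD COMPLETE RETARDED SYSTEMS WITHOUT LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lyapunov characterizations of Input-to-Output Stability (IOS) due to Karafyllis, Pepe and Jiang are extended to retarded systems whose right-hand side is only continuous (right-continuous in time) and bounded on bounded sets. The output is uniformly continuous on bounded sets, and uniqueness is required only of the zero solution. A dissipative functional of their kind, Lipschitz in the state on bounded sets, exists if and only if the system is IOS and *totally forward complete*, meaning that finite-time boundedness survives small errors. In general, IOS and uniqueness refer to limits of approximate solutions. Ordinary IOS suffices under a convexity condition, or under a weak one-sided Lipschitz condition that covers state-dependent delays. A globally exponentially stable example shows that total forward completeness is not automatic. For the original class of systems, periodicity is removed from the implication-form characterization of uniform IOS.

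## 1. Introduction

Converse Lyapunov theorems for ordinary differential equations need neither a Lipschitz condition nor uniqueness of solutions. This was discovered by Kurzweil [13] and extends to differential inclusions (see [19]). The present work studies the same question for Input-to-Output Stability (IOS) of systems described by Retarded Functional Differential Equations (RFDEs):

$$\dot x(t)=f(t,x_t,u(t),d(t)),\qquad Y(t)=H(t,x_t),\qquad x(t)\in\mathbb R^n,\ u(t)\in U,\ d(t)\in D. \tag{1.1}$$

Here $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r,0]$, with $r>0$. The sets $U\ni0$ and $D\neq\emptyset$ lie in Euclidean spaces, the inputs are measurable and locally essentially bounded, and $H$ takes values in a normed space.

Karafyllis, Pepe and Jiang [11, Theorem 4.3] characterized non-uniform in time IOS of (1.1) by a Lyapunov functional that is almost Lipschitz on bounded sets. They assume that $f$ is one-sided Lipschitz in the state and Lipschitz in $u$, that $H$ is Lipschitz, and that $U$ is a cone. Their characterization of uniform IOS [11, Theorem 4.4] also requires periodicity and a bound on the state in terms of the output.

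The later results known to us retain a Lipschitz hypothesis. The IOS theorems of [10] and [4, Section 6] concern autonomous systems with Lipschitz right-hand sides. The recent theorems of Bachmann and Mironchenko [2,3] for abstract systems yield Lipschitz functions when the flow is Lipschitz. Without that assumption, [3] gives a possibly discontinuous function and still requires uniqueness. Federson and Schwabik [7] obtain converse theorems from variational stability, in which robustness is part of the definition. The Lipschitz hypotheses exclude even smooth state-dependent delays.

We remove these hypotheses and determine exactly when the functionals of [11] exist.

- Besides stability, the necessary and sufficient condition is total forward completeness (Theorems 3.1 and 4.2). It is a finite-time boundedness property, reduces to robust forward completeness in the setting of [11], and follows from simple growth conditions. Stability is required of limit solutions in general, and of ordinary solutions under condition (C1) or (C2) below.
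- The condition is not automatic. A globally exponentially stable system with a smooth state-dependent delay can fail to have any Lyapunov functional that is Lipschitz in the state on bounded sets (Example 3.3).
- The results are also stronger within the class of [11] (Corollary 4.3). For robustly forward complete systems, the uniform fading-memory estimate is equivalent to an implication-form functional, with neither periodicity nor the bound on the state. If that bound holds, both are equivalent to uniform IOS, again without periodicity.

The proofs use chains of solutions in which jumps are paid for in proportion to their size. This way of producing Lipschitz functions goes back to Okamura and Yoshizawa [20], and is used on compact spaces by Fathi and Pageault [6]. Here bounded sets are not compact, the state may grow without bound, and the weights in the stability estimate have to be preserved.

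Section 2 contains the hypotheses and preliminary lemmas. Sections 3 and 4 treat the non-uniform and uniform properties, and Section 5 concludes. The main theorems are proved in the Appendix.

**Notations**

* $X=C^0([-r,0];\mathbb R^n)$, with maximum norm $\|\cdot\|$. We write $\omega(t,\phi)$ for the norm of $H(t,\phi)$.
* $\operatorname{osc}(\phi,h)=\max\{|\phi(\theta)-\phi(\theta')|:|\theta-\theta'|\le h\}$ and $s_+=\max\{s,0\}$.
* $K$, $K_\infty$, $KL$ are the usual comparison classes. $K^+$ consists of the positive continuous functions on $\mathbb R^+=[0,\infty)$.
* Bounds and suprema involving inputs hold almost everywhere. A supremum over a null or empty set is $0$.

## 2. Main Assumptions and Preliminaries

The following hypotheses are in force throughout.

**(A1)** $f(\Omega\times D)$ is bounded for each bounded $\Omega\subset\mathbb R^+\times X\times U$.

**(A2)** $f(t,\cdot,\cdot,\cdot)$ is continuous for each $t$, and $f(t_k,\phi_k,u,d)\to f(t,\phi,u,d)$ whenever $t_k\ge t$, $t_k\to t$ and $\phi_k\to\phi$.

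**(A3)** $\omega$ is uniformly continuous on bounded sets, and $\omega(t,0)=0$.

Solutions then exist locally and can be continued while they remain bounded [9, Section 2.6]. They need not be unique. For constant inputs, (1.1) holds at every time for the right derivative.

We write (S1-7) for the hypotheses of [11]. They include (A1), Lipschitz conditions on $H$ and on $u\mapsto f$, the identity $f(t,0,0,d)=0$, and the inequality

$$\langle\phi(0)-\tilde\phi(0),\,f(t,\phi,u,d)-f(t,\tilde\phi,u,d)\rangle\le L\|\phi-\tilde\phi\|^2 \tag{2.1}$$

for $t,\|\phi\|,\|\tilde\phi\|,|u|\le R$ and $d\in D$, where $L=L(R)$.

Hypotheses (S1-7) imply (A1-3). Only (A2) needs comment, since [11] assumes right-continuity in $t$ for fixed $\phi$. Let $v$ be a limit point of $f(t_k,\phi_k,u,d)$ and let $e$ be a constant unit vector. Applying (2.1) to $\phi+\varepsilon e$ and $\phi_k$ gives $\langle e,f(t,\phi+\varepsilon e,u,d)-v\rangle\le L\varepsilon$. Letting $\varepsilon\to0^+$ yields $v=f(t,\phi,u,d)$.

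**Definition 2.1:** *A **chain** consists of times $t_0=s_0\le\dots\le s_p=t_1$, inputs $(u,d)$, and solutions $x^i$ of (1.1) on $[s_{i-1},s_i]$ for $i=1,\dots,p$. A solution on a degenerate interval is just an element of $X$. The **points** of the chain are the pairs $(t,x^i_t)$ with $t\in[s_{i-1},s_i]$, in their natural order. The first and last points are denoted by $(t_0,\phi_0)$ and $(t_1,\phi_1)$. The **jumps** are $j_i=\|x^{i+1}_{s_i}-x^i_{s_i}\|$, and the **defect** is $\Delta=\sum j_i$.*

*An **$R$-chain** is a chain with $t_1\le R$, $\|\phi_0\|\le R$ and $|u|_\infty:=\sup_{[t_0,t_1]}|u|\le R$. A **null sequence** is a sequence of $R$-chains, for a fixed $R$, whose defects tend to zero.*

The *glued curve* $\xi$ of a chain is defined by $\xi_{t_0}=\phi_0$ and $\dot\xi=\dot x^i$ on $[s_{i-1},s_i]$. The quantity $\|x^i_t-\xi_t\|$ does not increase along a piece, and grows by at most $j_i$ at a jump. Hence

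$$\|\phi-\xi_t\|\le\Delta\quad\text{for every point }(t,\phi)\text{ of the chain.} \tag{2.2}$$

**Definition 2.2:** *System (1.1) is **Totally Forward Complete (TFC)** if for every $R$ there are $\eta(R)>0$ and $N(R)$ such that $\|\phi\|\le N(R)$ at all points of all $R$-chains with defect at most $\eta(R)$.*

We take $N$ positive, continuous and non-decreasing. The same requirement for defect zero is Robust Forward Completeness (RFC) from the input, as defined in [11].

We will use the following *first-exit argument*. Let $N\ge R$ and $\eta\le1$. To show that $R$-chains with defect at most $\eta$ stay below norm $N+1$, it suffices to prove $\|\phi_1\|<N+1$ for those whose points all have norm at most $N+2$. Indeed, an offending chain can be cut at its first point of norm at least $N+1$.

Two estimates will be studied, for solutions and for chains. The first is the IOS estimate

$$\omega(t_1,\phi_1)\le\max\Big\{\sigma\big(\beta(t_0)\|\phi_0\|,t_1-t_0\big),\ \sup_{t_0\le\tau\le t_1}\gamma\big(\delta(\tau)|u(\tau)|\big)\Big\}, \tag{2.3}$$

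with $\sigma\in KL$, $\gamma\in K$ and weights $\beta,\delta\in K^+$. The second is the fading-memory estimate

$$\alpha(\omega(t_1,\phi_1))\le\max\Big\{e^{t_0-t_1}a\big(\beta(t_0)\|\phi_0\|\big),\ \sup_{t_0\le\tau\le t_1}e^{\tau-t_1}a\big(\delta(\tau)|u(\tau)|\big)\Big\}, \tag{2.4}$$

with $\alpha,a\in K_\infty$. An estimate is *uniform* if $\beta=\delta\equiv1$. It is **persistent** if for all $R,\varepsilon>0$ there is $\eta>0$ such that it holds, with $\varepsilon$ added on the right, for all $R$-chains with defect at most $\eta$. A persistent estimate holds in particular for all solutions.

**Definition 2.3:** *Let $b:\mathbb R^+\to\mathbb R^+$ be continuous. A Lipschitz function $x:[t_0-r,t_1]\to\mathbb R^n$, extended by constants to $\mathbb R$, is a **limit solution on $[t_0,t_1]$ with input bound $b$** if there is a null sequence $\Gamma_k$ with*

$$t_0^k\to t_0,\qquad t_1^k\to t_1,\qquad \sup(|u_k|-b)_+\to0,\qquad \sup_{(t,\phi)\in\Gamma_k}\|\phi-x_t\|\to0 .$$

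For limit solutions, (2.3) and (2.4) are read with $\phi_0=x_{t_0}$, $\phi_1=x_{t_1}$ and $b$ in place of $|u|$. Persistent estimates pass to limit solutions. In Section 3 we also assume:

**(A4)** Every limit solution with $x_{t_0}=0$ and $b\equiv0$ vanishes identically.

Under either of the next two conditions, (2.3) need only be checked for ordinary solutions.

**(C1)** For each $R$, (2.1) holds under the additional restriction that $\tilde\phi$ has Lipschitz constant at most $R$.

**(C2)** $U$ is closed, $D$ is compact, and all the sets $\{f(t,\phi,u,d):u\in U,\ |u|\le s,\ d\in D\}$ are convex.

Condition (C1) is a one-sided form of the condition introduced for state-dependent delays in [14].

**Lemma 2.4:**

*(i) Under (C1), if (2.3) holds for all solutions, then it holds for all limit solutions.*

*(ii) Under (C2), every limit solution is a solution for some inputs with $|u|\le b$. For $b\equiv0$, it suffices that $D$ be compact and the sets $f(t,\phi,0,D)$ convex.*

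*(iii) Under (S1-7), hypothesis (A4) holds. If the system is also RFC, then it is TFC, and each of (2.3), (2.4) is persistent whenever it holds for all solutions.*

**Proof:** (i) Consider an $R$-chain whose points have norm at most $N$, and a solution $y$ with the same inputs and a Lipschitz initial history. While $\|y_t\|\le N+1$, (A1) bounds the Lipschitz constant of $y_t$. Then (2.1) and Gronwall's inequality, applied on each piece, give

$$\|\phi-y_t\|\le e^{LR}\big(\|\phi_0-y_{t_0}\|+\Delta\big) \tag{2.5}$$

at the points $(t,\phi)$ of the chain. If the right side is less than $1$, then $y$ continues up to $t_1$.

Given a limit solution $x$, apply this to $\Gamma_k$ and a solution $y^k$ starting from $(t_0^k,x_{t_0})$. The final states of $y^k$ tend to $x_{t_1}$, so (2.3) passes to the limit.

(ii) By (2.2) and (A1), the glued curves $\xi^k$ tend to $x$ with bounded derivatives. Thus $\dot\xi^k\to\dot x$ weakly in $L^2$ on compact subintervals of $(t_0,t_1)$. For almost every $t$, continuity of $f(t,\cdot)$ shows that the distance from $\dot\xi^k(t)$ to the compact convex set $\{f(t,x_t,u,d):u\in U,\ |u|\le b(t),\ d\in D\}$ tends to zero. By Mazur's lemma, $\dot x(t)$ lies in this set almost everywhere. Filippov's selection lemma provides measurable inputs.

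(iii) If $x_{t_0}=0$ and $b\equiv0$, the bounded solutions $y^k$ above satisfy

$$\tfrac{d}{dt}|y^k|^2\le2L\|y^k_t\|^2+2|y^k|\,|f(t,0,u_k,d_k)|.$$

The last term tends to zero uniformly, so $y^k\to0$ and (A4) follows.

Under (2.1), estimate (2.5) needs no Lipschitz initial history. Take $y_{t_0}=\phi_0$. RFC bounds $y$, and the first-exit argument gives TFC. Persistence follows from (2.5) and (A3). ◁

The next test for TFC does not involve chains.

**Proposition 2.5:** *Let $h\in(0,r]$. Suppose that for each $R$ there are $c\geq 0$ and a radially unbounded $P\in C^1(\mathbb R^n;[1,\infty))$ such that*

$$\nabla P(\phi(0))f(t,\phi,u,d)\le cP(\phi(0))$$

*whenever $t,|u|\le R$, $d\in D$, $\max_{[-r,-h]}|\phi|\le R$ and $P(\phi(0))=\max_\theta P(\phi(\theta))$. Then (1.1) is TFC.*

**Proof:** It suffices to bound chains of duration at most $h$, since such a bound can be iterated. Take an $(R-1)$-chain of this duration with defect at most $1$. By (2.2), its points satisfy $\max_{[-r,-h]}|\phi|\le R$.

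Along a piece $x$ starting at time $s$, the function $M(t)=\max_{[s-r,t]}P(x(\cdot))$ is Lipschitz. Its derivative vanishes where $M(t)>P(x(t))$, and agrees almost everywhere with that of $P(x(t))$ elsewhere. Hence $\dot M\le cM$.

The functional $\Pi(\phi)=\max_\theta P(\phi(\theta))$ is Lipschitz on each ball, say with constant $C$. Chains that stay in this ball therefore satisfy $\Pi(\phi_1)\le e^{ch}(\Pi(\phi_0)+C\Delta)$. The first-exit argument applies. ◁

**Lemma 2.6:** *Assume TFC, and consider a null sequence with $(t_0^k,t_1^k,\|\phi_0^k\|,|u_k|_\infty)\to(t_0,t_1,s,v)$. In each of the following cases, a subsequence of $\phi_1^k$ tends to $x_{t_1}$ for a limit solution $x$ with constant input bound $v$.*

*(i) If $s=0$, then $x$ is a limit solution on $[t_0,t_1]$ with $x_{t_0}=0$.*

*(ii) If $t_1>t_0+r$, then $x$ is a limit solution on $[t_0+r,t_1]$ with $\|x_{t_0+r}\|\le N(t_0+r+s+v+1)$.*

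**Proof:** Restrict the glued curves to $[t_0^k,t_1^k]$ and extend them by constants. For large $k$, TFC and (A1) give a common bound and a common Lipschitz constant. A subsequence therefore converges uniformly to a Lipschitz function $x$.

In case (i), the initial histories tend to zero, so (2.2) gives the convergence required in Definition 2.3. In case (ii), (2.2) gives this convergence for the parts of the chains after time $t_0^k+r$. TFC, applied to the earlier parts, bounds $x_{t_0+r}$. ◁

We turn to functionals.

**Definition 2.7:** *A continuous functional $V:\mathbb R^+\times X\to\mathbb R^+$ is **admissible** if for each $R$ there is $C$ such that*

$$|V(t,\phi)-V(t,\tilde\phi)|\le C\|\phi-\tilde\phi\|\qquad\text{for }t,\|\phi\|,\|\tilde\phi\|\le R.$$

*It is **regular** if $C$ can be chosen so that also*

$$|V(t+h,\phi)-V(t,\phi)|\le C\big(h+\operatorname{osc}(\phi,h)\big)\qquad\text{for }t,\|\phi\|\le R,\ 0\le h\le1.$$

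The two inequalities together imply continuity. Regular functionals are almost Lipschitz on bounded sets in the sense of [11, Definition 2.5].

Let $E_h(\phi;v)$ be the history at time $h$ of the extension of $\phi$ with constant velocity $v$, and set

$$V^0(t,\phi;v)=\limsup_{h\to0^+}h^{-1}\big(V(t+h,E_h(\phi;v))-V(t,\phi)\big).$$

For admissible $V$ this is the derivative used in [11]. It equals the upper right Dini derivative of $V(t,x_t)$ along any continuous curve with $x_t=\phi$ and right derivative $v$ at $t$. For $(t,\phi)$ in a bounded set,

$$V^0(t,\phi;v)\le V^0(t,\phi;\tilde v)+C|v-\tilde v|. \tag{2.6}$$

The *implication form* of the Lyapunov conditions is

$$a_1(\omega(t,\phi))\le V(t,\phi)\le a_2(\beta(t)\|\phi\|), \tag{2.7}$$

$$V(t,\phi)\ge\zeta(\delta(t)|u|)\ \Longrightarrow\ V^0(t,\phi;f(t,\phi,u,d))\le-\rho(V(t,\phi)), \tag{2.8}$$

for all $(t,\phi,u,d)$. Here $a_1,a_2,\zeta\in K_\infty$, and $\rho$ is continuous and positive definite.

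The direct theorem in [11] uses continuous dependence on the initial history. The following lemma avoids it.

**Lemma 2.8:** *Let an admissible $V$ satisfy (2.7) and (2.8). If all the sets $\{(t,\phi):t\le R,\ V(t,\phi)\le R\}$ are bounded, then (1.1) is TFC. Whenever (1.1) is TFC, an estimate (2.4) with the same weights $\beta,\delta$ is persistent.*

**Proof:** We first rescale $V$, as in [16]. Replacing $\rho(s)$ by $\inf_{\tau\ge0}(\rho(\tau)+|s-\tau|)$, we may assume that $\rho$ is $1$-Lipschitz and $\rho(s)\le s$. Put $\psi(s)=\exp\int_1^s d\tau/\rho(\tau)$. Then $\psi\in K_\infty$, and $(\log\psi')'=(1-\rho')/\rho\ge0$ almost everywhere. So $\psi$ is convex and $C^1$ on $\mathbb R^+$. The functional $W=\psi(V)$ is admissible, and $W^0\le-W$ under the premise of (2.8).

Along a piece $x$ of a chain, put $y(t)=e^tW(t,x_t)$. The premise of (2.8) always holds for $u=0$, and

$$\|x_{t+h}-E_h(x_t;f(t,x_t,0,d))\|=O(h)$$

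uniformly along the piece. Hence the upper right Dini derivative of $y$ is bounded above by a constant $M$ at *every* time. It follows that $y(t)-Mt$ is non-increasing, so $y(t'')-y(t')\le\int_{t'}^{t''}\dot y$ for $t'\le t''$.

Let $c=\sup_{[t_0,t_1]} e^\tau\psi(\zeta(\delta(\tau)|u(\tau)|))$. We have $\dot y\le0$ almost everywhere on $\{y>c\}$, so $\max\{y,c\}$ does not increase along a piece. Adding the jumps gives

$$e^{t_1}W(t_1,\phi_1)\le\max\{e^{t_0}W(t_0,\phi_0),\,c\}+C\Delta$$

for $R$-chains that stay in a given ball, where $C$ depends only on $R$ and the ball. The first assertion follows by the first-exit argument. The second follows with $\alpha=\psi\circ a_1$ and $a=\psi\circ\max\{a_2,\zeta\}$. ◁

Two known facts on comparison functions will be used.

**(F1)** [17, Proposition 7] For $\sigma\in KL$ and $\lambda>0$ there are $\alpha,a\in K_\infty$ with $\alpha(\sigma(s,t))\le e^{-\lambda t}a(s)$.

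**(F2)** [12, Lemma 2.3] Let $\Phi:\mathbb R^+\times\mathbb R^+\to\mathbb R^+$ be non-decreasing in each argument, with $\Phi(t,s)\to0$ as $s\to0$ for each $t$. Then $\Phi(t,s)\le a(\beta(t)s)$ for some $a\in K_\infty$ and some non-decreasing $\beta\in K^+$.

By these facts, (2.4) and its uniform version are equivalent to the estimates in statements (a) of Theorems 4.3 and 4.4 of [11].

**Lemma 2.9:** *Let $Q\subset(\mathbb R^+)^4$ be a closed set of points $(p,s,h,y)$ on which $s=0$ implies $y=0$. Suppose that for each $R$, $y$ is bounded on $Q\cap\{p,s,h\le R\}$, and*

$$g_R(t):=\sup\{y:(p,s,h,y)\in Q,\ p,s\le R,\ h\ge t\}\to0\quad\text{as }t\to\infty.$$

*Then $y\le a(\beta(p)s)\,m(h)$ on $Q$, where $a\in K_\infty$, $\beta\in K^+$ is non-decreasing, and $m\in K^+$ decreases to zero.*

**Proof:** Choose such an $m$ with $m^2\ge\sum_{R=1}^\infty2^{-R}g_R/(1+g_R(0))$. Then $y/m(h)\le C_R\,m(h)$ for $p,s\le R$, so

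$$\Phi(t,s')=\sup\{y/m(h):(p,s,h,y)\in Q,\ p\le t,\ s\le s'\}$$

is finite. It tends to zero as $s'\to0$. Indeed, large values of $h$ contribute little by the last inequality, and for bounded $h$ the claim follows from compactness, since $y=0$ when $s=0$. Now apply (F2). ◁

## 3. Non-Uniform in Time Input-to-Output Stability

The following theorem extends [11, Theorem 4.3]. Its proof is in the Appendix.

**Theorem 3.1:** *Under (A1-4), the following are equivalent.*

**(a)** *The system is TFC, and an estimate (2.4) is persistent.*

**(b)** *The system is TFC, and an estimate (2.3) holds for all limit solutions.*

**(c)** *The system is TFC, and an estimate (2.3) holds for all limit solutions with input bound $b\equiv0$.*

**(d)** *There are a regular functional $V$, functions $a_1,a_2,a_3\in K_\infty$ and $\beta,\delta,\mu\in K^+$ such that, for all $(t,\phi,u,d)$,*

$$a_1\big(\omega(t,\phi)+\mu(t)\|\phi\|\big)\le V(t,\phi)\le a_2(\beta(t)\|\phi\|), \tag{3.1}$$

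$$V^0(t,\phi;f(t,\phi,u,d))\le-V(t,\phi)+a_3(\delta(t)|u|). \tag{3.2}$$

**(e)** *The system is TFC, and some admissible functional satisfies (2.7) and (2.8).*

Statement (d) itself implies (A4), by Lemma 2.8 applied to $\omega+\mu\|\phi\|$. The theorem therefore describes all systems under (A1-3) that have a functional as in (d).

**Corollary 3.2:** *Assume (A1-4). Suppose that (C1) holds, or that $D$ is compact and all the sets $f(t,\phi,0,D)$ are convex. Then (d) holds if and only if the system is TFC and its ordinary solutions satisfy an estimate (2.3).*

**Proof:** By Lemma 2.4, the stated conditions imply (c). Conversely, (d) implies (a), which gives (2.3) for solutions. ◁

The convexity assumption is empty when there is no disturbance. Under (S1-7), Lemma 2.4 recovers the equivalence of (a), (b), (d) and (e) in [11, Theorem 4.3]. The auxiliary feedback system in statement (c) of that theorem is not used here.

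The next example shows that TFC cannot be replaced by RFC. Storing a destabilizing signal in the initial history is an idea of Mancilla-Aguilar and Haimovich [15], whose system is not RFC. Here exact solutions read only one stored value, while slightly perturbed ones read the whole signal.

**Example 3.3:** Let $r=3$ and $x=(z,w,y)\in\mathbb R\times\mathbb C\times\mathbb C\cong\mathbb R^5$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(1,e)$ and equals $1$ on $[e^{1/4},e^{3/4}]$. Choose a smooth $\tau:\mathbb R\to[\frac12,3]$ with $\tau(z)=2-\ln z$ on $[1,e]$. With $\Lambda(w)=w/(1+|w|^2)$, consider

$$\dot z=-z,\qquad\dot w=-w,\qquad\dot y=-y+i\chi(z)|y|^2(y+\lambda\bar y),\qquad\lambda(t)=\Lambda\big(w(t-\tau(z(t)))\big). \tag{3.3}$$

*The system is globally exponentially stable.* The times at which $z(t)\in[1,e]$ form at most one interval. On it, $t-\tau(z(t))=\ln z(0)-2$, so $\lambda$ is constant and $|\lambda|\le\frac12$. The form $Q=|y|^2+\operatorname{Re}(\lambda\bar y^2)$ lies between $\frac12|y|^2$ and $\frac32|y|^2$, and

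$$\dot Q=2\operatorname{Re}\big((y+\lambda\bar y)\,\overline{\dot y}\big)=-2Q .$$

Outside this interval, $\dot y=-y$. Consequently $|x(t)|\le\sqrt3\,e^{-t}|x(0)|$ for every initial history.

*No admissible $V$ satisfies $V\ge a_1(|\phi(0)|)$ with $a_1\in K_\infty$ and $V^0(t,\phi;f(\phi))\le0$.* Let $y$ solve

$$\dot y=-y+(i+\tfrac12)|y|^2y,\qquad y(0)=2.$$

Then $|y(t)|^2=4/(2-e^{2t})$, which blows up at $t^*=\frac12\ln2<\frac12$. Fix $t'<t^*$ and $\varepsilon\in(0,1)$, and put $z(t)=e^{3/4-(1-\varepsilon)t}$. On $[0,t']$ we have $\chi(z)=1$ and $t-\tau(z(t))=-\frac54+\varepsilon t$.

Give $z$ and $y$ constant initial histories. Give $w$ a continuous initial history of modulus $1$ with

$$w(-\tfrac54+\varepsilon t)=-i\,y(t)^2/|y(t)|^2,\qquad0\le t\le t',$$

and let $w(t)=e^{-t}w(0)$ for $t\ge0$. Then $i\lambda\bar y=y/2$, so the resulting curve satisfies $\dot x=f(x_t)+(\varepsilon z,0,0)$ on $[0,t']$.

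The initial history has norm less than $4$, and the curve is bounded on $[0,t']$ independently of $\varepsilon$. By (2.6),

$$a_1(|y(t')|)\le\sup_{\|\phi\|\le4}V(0,\phi)+3C\varepsilon t',$$

with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ and then $t'\to t^*$ gives a contradiction.

With $H(t,\phi)=\phi$ and no inputs, (3.3) satisfies (A1-4), (C1), (C2), RFC and a uniform estimate (2.3). By Corollary 3.2, it is not TFC. ◁

**Remark 3.4:** Regularity cannot be strengthened to joint Lipschitz continuity on bounded sets, even under (S1-7). Replace $z$ in (3.3) by the function $e^{3/4-t}$. The resulting system in $(w,y)$ satisfies (S1-7) and the same exponential bound. For a jointly Lipschitz Lyapunov functional $V$, the function $t\mapsto V((1-\varepsilon)t,(w,y)_t)$ would have Dini derivative at most $C\varepsilon$ along the curves above. This gives the same contradiction.

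## 4. Uniform Input-to-Output Stability

In Theorem 3.1 the weights may change from one statement to another. The next theorem preserves them. For the state of an autonomous ordinary differential equation, the link between fading-memory estimates and the implication form is due to Grüne [8].

**Theorem 4.1:** *Assume (A1-3) and TFC, and fix $\beta,\delta\in K^+$. An estimate (2.4) with these weights is persistent if and only if some admissible functional satisfies (2.7) and (2.8) with these weights. The functional can be taken regular, with $\rho(s)=s$.*

For the uniform estimate (2.3) we use the additional hypothesis of [11].

**(S8)** $\|\phi\|\le\kappa(\omega(t,\phi))+R_0$ on $\mathbb R^+\times X$, for some $\kappa\in K_\infty$ and $R_0\ge0$.

**Theorem 4.2:** *Under (A1-3) and (S8), the following are equivalent.*

**(a)** *A uniform estimate (2.4) is persistent.*

**(b)** *A uniform estimate (2.3) is persistent.*

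**(c)** *Some admissible (equivalently, some regular) functional satisfies (2.7) and (2.8) with $\beta=\delta\equiv1$.*

*If $f$ and $H$ are $T$-periodic in time, these are also equivalent to each of the following.*

**(d)** *The system is TFC, and a uniform estimate (2.3) holds for all limit solutions.*

**(e)** *Some $T$-periodic regular functional satisfies (2.7) and (3.2) with $\beta=\delta\equiv1$.*

*Under (C1) or (C2), limit solutions may be replaced by solutions in (d). For autonomous systems, the functional in (e) can be taken independent of $t$.*

Both theorems are proved in the Appendix. Together with Lemma 2.4(iii), they strengthen [11, Theorem 4.4] for its own class of systems.

**Corollary 4.3:** *Let (1.1) satisfy (S1-7) and be RFC. Its solutions satisfy a uniform estimate (2.4) if and only if a regular functional satisfies (2.7) and (2.8) with $\beta=\delta\equiv1$. If (S8) holds, both properties are equivalent to a uniform estimate (2.3) for solutions. No periodicity is needed.*

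The next corollary concerns systems outside that class.

**Corollary 4.4:** *Consider $\dot x(t)=g(x(t),x(t-\tau(x_t)),u(t))$ with $Y(t)=x_t$, where $g$ is locally Lipschitz on $\mathbb R^n\times\mathbb R^n\times\mathbb R^l$ and $\tau:X\to[0,r]$ is Lipschitz on bounded sets. There is a functional $V:X\to\mathbb R^+$, Lipschitz on bounded sets, with*

$$a_1(\|\phi\|)\le V(\phi)\le a_2(\|\phi\|),\qquad V^0\le-V+a_3(|u|),\qquad a_1,a_2,a_3\in K_\infty,$$

*if and only if the system is TFC and input-to-state stable, that is, its solutions satisfy a uniform estimate (2.3). TFC is automatic in each of the following cases:*

*(i) $\langle x,g(x,v,u)\rangle\le c(|u|)(1+|x|^2)$ for $|v|\le|x|$, with $c$ continuous;*

*(ii) $\inf\tau>0$, and the ordinary system $\dot x=g(x,v,u)$ with inputs $(v,u)$ is forward complete.*

**Proof:** If $\tilde\phi$ is $R$-Lipschitz, then

$$|\phi(-\tau(\phi))-\tilde\phi(-\tau(\tilde\phi))|\le\|\phi-\tilde\phi\|+R|\tau(\phi)-\tau(\tilde\phi)|.$$

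So (C1) holds and Theorem 4.2 applies. In case (i), use Proposition 2.5 with $P=1+|x|^2$. In case (ii), by [1], a forward complete locally Lipschitz system with inputs in a compact set has a smooth radially unbounded $P_0\ge0$ with $\nabla P_0\,g\le P_0$. Use Proposition 2.5 with $P=1+P_0$ and $h=\inf\tau$. ◁

**Example 4.5:** The two remaining uses of (S8) and periodicity cannot be omitted, even under (S1-7).

First consider the following system, modelled on an example in [18]:

$$\dot z=0,\qquad \dot y=-\frac{y}{1+z^2}+(|u|-|y|)_+,\qquad Y=y.$$

It satisfies the uniform estimate (2.3) with $\sigma(s,t)=se^{-t/(1+s^2)}$ and $\gamma(s)=s$. Start from $(c,0)$ with $c>0$, and take $u=1$ until time $t'$ and $u=0$ afterwards. For large $t'$ we have $y(t'+h)\ge\frac12e^{-h/(1+c^2)}$. Letting $t'\to\infty$ and then $c\to\infty$ in a uniform estimate (2.4) would give $\alpha(\frac12)\le e^{-h}a(1)$ for all $h$. So (b) does not imply (a) without (S8).

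Next consider $\dot x=-x+(1+t)(|u|-|x|)_+$ with $Y=x_t$ (compare [5]). It satisfies (S8) and (b). For $x_{t_0}=0$, $u\equiv1$ and fixed $h>0$, we have $x(t_0+h)\to1$ as $t_0\to\infty$. Inequalities (2.7) and (3.2) with unit weights would give $a_1(1)\le h\,a_3(1)$ for all $h>0$. So the dissipation form can fail without periodicity. ◁

## 5. Conclusions

In the Lyapunov characterizations of IOS for RFDEs, the Lipschitz conditions can be replaced by total forward completeness, provided stability is understood for limit solutions. This replacement is necessary and sufficient, and it covers state-dependent delays and equations with non-unique solutions. Even global exponential stability does not imply it. In the Lipschitz case, the implication-form characterization of uniform IOS under (S8) needs no periodicity.

## Appendix

The functionals are assembled from bounded barriers, one for each level. The time axis $J$ is $\mathbb R^+$, or $\mathbb R$ for a periodic system extended by periodicity. In the latter case, Definition 2.7 is read with $|t|\le R$.

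Given a positive continuous weight $L$ on $J$, the *cost* of a chain is $\sum L(s_i)j_i$. A triple $(z,b,m)$ of positive continuous functions on $J$ is called **safe** if there are a weight $L$ and a locally bounded function $\bar N$ such that every chain satisfies

$$\|\phi_0\|\le z(t_0),\quad|u|\le b,\quad\text{cost}\le1\quad\Longrightarrow\quad\omega(t_1,\phi_1)\le m(t_1),\quad\|\phi_1\|\le\bar N(t_1).$$

This implication remains true when $L$ is increased.

**Lemma A.1:** *If $(z,b,m)$ is safe, there is a regular $B:J\times X\to[0,1]$ that equals $0$ where $\|\phi\|\le z(t)$, equals $1$ where $\omega(t,\phi)\ge2m(t)$, and does not increase along solutions with $|u|\le b$.*

**Proof:** Let $S=\{(t,\phi):\omega\ge2m(t)\}$ and $S'=\{(t,\phi):\omega\le m(t),\ \|\phi\|\le\bar N(t)\}$. By (A3), each set $S'\cap\{|t|\le R\}$ has positive distance from $S$. Increase $L$ so that it is locally Lipschitz, $L\ge1$, and $L(t)\operatorname{dist}((t,\phi),S)\ge1$ on $S'$.

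The function $g=(1-L\operatorname{dist}(\cdot,S))_+$, with $g=0$ if $S$ is empty, is Lipschitz on bounded sets. It equals $1$ on $S$ and $0$ on $S'$. Define

$$B(t,\phi)=\sup\{g(t_1,\phi_1)-\text{cost}:\ \text{chains starting from }(t,\phi)\text{ with }|u|\le b\}.$$

Then $g\le B\le1$, and only chains of cost at most $1$ matter. Safety gives $B=0$ where $\|\phi\|\le z(t)$. Prefixing a solution to a chain proves monotonicity. Prefixing a jump proves

$$|B(t,\phi)-B(t,\tilde\phi)|\le L(t)\|\phi-\tilde\phi\|. \tag{A.1}$$

It remains to estimate the dependence on time. Let $|t|,\|\phi\|\le R$. Let $F\ge1$ bound $|f|$ for times $|s|\le R+1$, states of norm at most $R+2$, and $|u|\le b(s)$. Since $0\le B\le1$, it suffices to treat $h\le1/(2F)$. Put $\epsilon_h=Fh+\operatorname{osc}(\phi,h)$.

A solution $y$ from $(t,\phi)$ with $u=0$ exists up to $t+h$, and $\|y_{t+h}-\phi\|\le \epsilon_h$. Monotonicity and (A.1) give

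$$B(t,\phi)\ge B(t+h,\phi)-L(t+h)\epsilon_h.$$

For the opposite inequality, take a chain from $(t,\phi)$ with $|u|\le b$ and cost at most $1$. Cut it at its last point $(s,\tilde\phi)$ with $s\le t+h$, and let $\Delta'\le1$ be the defect of the first part. By (2.2), that part cannot reach norm $R+2$, and $\|\tilde\phi-\phi\|\le\Delta'+\epsilon_h$. Its cost is at least $(L(t+h)-Ch)\Delta'$, where $C$ depends only on $R$.

If $s=t+h$, the rest of the chain has value at most $B(t+h,\tilde\phi)$. Otherwise the chain ends at $(s,\tilde\phi)$, and

$$g(s,\tilde\phi)\le g(t+h,\tilde\phi)+Ch\le B(t+h,\tilde\phi)+Ch.$$

In both cases, (A.1) bounds the value of the whole chain by $B(t+h,\phi)+L(t+h)\epsilon_h+2Ch$. Taking the supremum over chains proves regularity. ◁

**Lemma A.2:** *Let $T>0$, $\alpha,a\in K_\infty$, $\beta,\delta\in K^+$ and $\ell_k(t)=e^{kT-t}$. Suppose that for each $k\in\mathbb Z$ there is a regular $B_k:\mathbb R^+\times X\to[0,1]$ such that:*

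- *$B_k=0$ where $a(\beta(t)\|\phi\|)\le\ell_k(t)$;*
- *$B_k=1$ where $\alpha(\omega(t,\phi))\ge\ell_k(t)$;*
- *$B_k$ does not increase along solutions with $a(\delta|u|)\le\ell_k$.*

*Then some regular $V$ satisfies (2.7) and (2.8) with these weights and $\rho(s)=s$. If $B_{k+1}(t+T,\cdot)=B_k(t,\cdot)$ for all $k$ and $t$, then $V$ is $T$-periodic.*

**Proof:** Put $W=\sup_k\ell_kB_k$. The first two properties give

$$e^{-T}\alpha(\omega(t,\phi))\le W(t,\phi)\le a(\beta(t)\|\phi\|).$$

On a bounded set, $B_k$ vanishes for large $k$, and $\ell_k\le1/q$ for all sufficiently negative $k$. Hence $(W-1/q)_+$ involves only finitely many barriers there, and it is regular for each integer $q\ge1$. Let $C_q$ be its constant in Definition 2.7 for $R=q$. Following the summation in [11, proof of Theorem 3.5], define

$$\psi(s)=\sum_{q\ge1}\frac{2^{-q}}{1+C_q}\,(s-1/q)_+,\qquad V=\psi(W).$$

The function $\psi$ is convex and of class $K_\infty$. For a given $R$, the terms with $q\ge R$ have constants at most $2^{-q}$. So $V$ is regular, and it satisfies (2.7). The periodicity assertion follows from $\ell_{k+1}(t+T)=\ell_k(t)$.

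Set $\zeta=\psi\circ(2a)$ and suppose that $V(t,\phi)\ge\zeta(\delta(t)|u|)$. For small $h$,

$$a(\delta(\tau)|u|)\le e^{t-\tau}W(t,\phi)\qquad\text{for }\tau\in[t,t+h].$$

Let $y$ be a solution from $(t,\phi)$ with constant inputs $(u,d)$. If $\ell_k(t)\ge W(t,\phi)$, then $B_k$ does not increase along $y$ on this interval. For the other indices, $\ell_k(t+h)\le e^{-h}W(t,\phi)$. Hence $W(t+h,y_{t+h})\le e^{-h}W(t,\phi)$. By convexity of $\psi$, the same holds for $V$, and (2.8) follows. ◁

The next lemma passes from finite horizons to safety for all times.

**Lemma A.3:** *Assume TFC. Let $\alpha,a\in K_\infty$, $\beta\in K^+$, $\ell>0$, and let $b_0\ge0$ be continuous. Suppose that for all $R,\varepsilon>0$ there is $\eta>0$ such that all $R$-chains with defect at most $\eta$ and $|u|\le b_0+\eta$ satisfy*

$$\alpha(\omega(t_1,\phi_1))\le\max\big\{e^{-2(t_1-t_0)}a(\beta(t_0)\|\phi_0\|),\ \ell e^{-t_1}\big\}+\varepsilon. \tag{A.2}$$

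*Then $(z,b,m)$ is safe on $\mathbb R^+$ for some continuous $b>b_0$, where*

$$z(t)=a^{-1}(\ell e^{-t})/\beta(t),\qquad m(t)=\alpha^{-1}(2\ell e^{-t}).$$

**Proof:** Put $T_0=0$ and $N_0=z(0)$. Given $T_j$ and $N_j$, choose $T_{j+1}\ge T_j+1$ with

$$e^{2T_j-T_{j+1}}a(\beta(T_j)N_j)\le\ell. \tag{A.3}$$

Let $M_j=\max\{N_j,\max_{[0,T_{j+1}]}z\}$. By TFC, there are $\eta_j\in(0,1]$ and $N_{j+1}\ge M_j$ such that $N_{j+1}$ bounds all chains in $[0,T_{j+1}]$ with $\|\phi_0\|\le M_j$, $|u|\le b_0+1$ and defect at most $\eta_j$.

After completing this induction, decrease each $\eta_j$ so that (A.2) holds with $\varepsilon=\ell e^{-T_{j+2}}$ for chains in $[0,T_{j+2}]$ with $\|\phi_0\|\le N_{j+2}$, $|u|\le b_0+\eta_j$ and defect at most $\eta_j$. Choose a continuous $L$ with $L\ge1/\eta_j$ on $[T_j,T_{j+2}]$ for every $j$, and put $b=b_0+1/L$.

Consider a chain with $\|\phi_0\|\le z(t_0)$, $|u|\le b$ and cost at most $1$. On $[T_j,T_{j+2}]$ it has defect at most $\eta_j$ and satisfies $|u|\le b_0+\eta_j$. By induction, its points with times in $[T_j,T_{j+1}]$ have norm at most $N_{j+1}$. This provides $\bar N$.

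Let $j\ge0$ be the least index with $t_1\le T_{j+2}$. We distinguish two cases.

1) $t_0\ge T_j$. Apply (A.2) to the whole chain. The first term in the maximum is at most $\ell e^{t_0-2t_1}\le\ell e^{-t_1}$.

2) $t_0<T_j$. Then $j\ge1$ and $t_1>T_{j+1}$. Apply (A.2) to the part after $T_j$. By (A.3), the first term is at most $\ell e^{T_{j+1}-2t_1}\le\ell e^{-t_1}$.

In both cases, $\alpha(\omega(t_1,\phi_1))\le2\ell e^{-t_1}$. ◁

**Proof of Theorem 4.1:** Lemma 2.8 gives the estimate from the functional.

Conversely, let (2.4) be persistent. Square it, and rename $\alpha^2,a^2$ as $\alpha,a$. The exponential rate becomes $2$. Persistence is preserved, because the right side is bounded on $R$-chains.

For $k\in\mathbb Z$, the hypothesis of Lemma A.3 holds with $\ell=e^k$ and $b_0(t)=a^{-1}(\ell e^{-t})/\delta(t)$. Indeed, $e^{-2(t_1-\tau)}\ell e^{-\tau}\le\ell e^{-t_1}$ for $\tau\le t_1$, and $a$ is uniformly continuous on bounded sets.

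Lemma A.1 now gives barriers $B_k$. They satisfy the hypotheses of Lemma A.2 with $T=1$, the same $a,\beta,\delta$, and $\frac12\alpha(s/2)$ in place of $\alpha(s)$. ◁

**Proof of Theorem 3.1:** Persistent estimates pass to limit solutions, so (a)⇒(b). The implication (b)⇒(c) is trivial, and Lemma 2.8 gives (e)⇒(a). Under (d), condition (2.8) holds with $\zeta=2a_3$ and $\rho(s)=s/2$, while (3.1) and Lemma 2.8 give TFC. Thus (d)⇒(e). It remains to prove (c)⇒(d).

*Step 1: small inputs.* Put $\mu(t)=e^{-t}/N(t+1)$ and $\tilde\omega(t,\phi)=\omega(t,\phi)+\mu(t)\|\phi\|$. This function satisfies (A3). Let $Q$ be the set of all limits $(t_0,s,h,y)$ of

$$\big(t_0^k,\ \|\phi_0^k\|,\ t_1^k-t_0^k,\ \tilde\omega(t_1^k,\phi_1^k)\big)$$

along null sequences with $|u_k|_\infty\to0$.

A diagonal argument shows that $Q$ is closed. TFC bounds $y$ when $t_0,s,h$ are bounded. By Lemma 2.6(i) and (A4), $s=0$ implies $y=0$. For $h>\max\{r,s\}$, Lemma 2.6(ii), statement (c) and the choice of $\mu$ give

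$$y\le\sigma\big(\beta(t_0+r)N(t_0+r+s+1),\,h-r\big)+e^{-h}.$$

Lemma 2.9 and (F1) therefore provide $\alpha,a\in K_\infty$ and a new $\beta\in K^+$ such that

$$\alpha(y)\le e^{-2h}a(\beta(t_0)s)\qquad\text{on }Q.$$

Hence the hypothesis of Lemma A.3 holds for $\tilde\omega$, with $b_0=0$ and every $\ell>0$. Otherwise there would be a null sequence with vanishing inputs violating (A.2) for a fixed $\varepsilon$. By TFC, a subsequence would converge to a point of $Q$ violating the last inequality.

Taking $\ell=e^k$, we obtain for each $k\in\mathbb Z$ a triple $(z_k,b_k,m_k)$ that is safe for $\tilde\omega$, with some weight $L_k$. Here $z_k(t)=a^{-1}(e^{k-t})/\beta(t)$ and $m_k(t)=\alpha^{-1}(2e^{k-t})$.

*Step 2: large inputs at high levels.* Let $R_k$ be the largest integer $R\ge1$ such that $z_k\ge N(R)$ on $[0,R]$, and put $R_k=0$ if there is none. It is finite since $N(R)\ge R$, and $R_k\to\infty$ as $k\to+\infty$.

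Choose a positive continuous $c_k$ with $c_k\le\min\{z_k,b_k\}$ on $[R_k,\infty)$. If $R_k\ge1$, require also that $c_k\le R_k$ on $[0,R_k]$ and $c_k=R_k$ on $[0,R_k-1]$.

The triple $(c_k,c_k,m_k)$ is safe, with weight $\max\{L_k,1/\eta(R_k)\}$. For chains with $t_0\ge R_k$, this follows from Step 1. Any other chain under consideration is, up to its last point with time at most $R_k$, an $R_k$-chain with defect at most $\eta(R_k)$. That point satisfies $\|\phi\|\le N(R_k)\le z_k(t)$, so Step 1 applies to the remaining part, which may be a single point.

*Step 3: the implication form.* Define

$$\Phi(t,s)=\sup\{e^k:\ c_k(\tau)<s\text{ for some }\tau\in[0,t]\}.$$

Each $c_k$ is positive, and $c_k\to\infty$ locally uniformly as $k\to+\infty$. So $\Phi$ is finite and satisfies the hypotheses of (F2). Choose $\bar a\in K_\infty$ and a non-decreasing $\bar\beta\in K^+$ with $2\Phi(t,s)\le\bar a(\bar\beta(t)s)$. Then

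$$\bar a(\bar\beta(t)s)\le e^{k-t}\quad\Longrightarrow\quad s\le c_k(t).$$

The barriers given by Lemma A.1 for $(c_k,c_k,m_k)$ thus satisfy the hypotheses of Lemma A.2, with $T=1$, the functions $\frac12\alpha(s/2)$ and $\bar a$, and both weights equal to $\bar\beta$. We obtain a regular $V$ satisfying (3.1) and (2.8), with $\rho(s)=s$ and $\beta=\delta=\bar\beta$.

*Step 4: the dissipation form.* We show that $V^2$ has the required properties. It is regular and satisfies bounds of the form (3.1). If $V\ge\zeta(\delta(t)|u|)$, then $(V^2)^0\le-2V^2$.

Otherwise, (3.1) bounds $\|\phi\|$ in terms of $t$ and $|u|$. Since $V^0(t,\phi;f(t,\phi,0,d))\le0$, inequality (2.6) and (A1) give $V^0(t,\phi;f(t,\phi,u,d))\le C(t,|u|)$, where $C\ge0$ is non-decreasing in both arguments. In all cases, therefore,

$$(V^2)^0+V^2\le2\,\zeta(\delta(t)|u|)\,C(t,|u|)+\zeta(\delta(t)|u|)^2. \tag{A.4}$$

By (F2), the right side is at most $a_3(\tilde\delta(t)|u|)$ for some $a_3\in K_\infty$ and $\tilde\delta\in K^+$. ◁

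**Proof of Theorem 4.2:** The implication (a)⇒(b) follows by applying $\alpha^{-1}$, which is uniformly continuous on bounded sets. Under (c), hypothesis (S8) bounds the state on the sublevel sets of $V$, so Lemma 2.8 gives (a).

(b)⇒(c): We may assume that $\gamma\in K_\infty$ and $\gamma\ge\sigma(\cdot,0)$. For $j\in\mathbb Z$, put

$$\gamma_j=\gamma(2^{-j}),\qquad N_j=\kappa(2\gamma_{j-2})+R_0.$$

Choose times $T_j$, $j\in\mathbb Z$, with $T_{j+1}\ge T_j+1$ and $\sigma(N_j,T_{j+1}-T_j)\le\gamma_j$. Let $z,m:\mathbb R\to(0,\infty)$ be the piecewise affine decreasing bijections with $z(T_j)=2^{-j}$ and $m(T_j)=2\gamma_{j-2}$. We claim that $(z,z,m)$ is safe on $J$.

By (b), there is $\eta_j>0$ such that (2.3) holds up to the error $\gamma_j$ for chains in $[T_j,T_{j+2}]\cap J$ with $\|\phi_0\|\le\max\{N_j,2^{-j}\}$, $|u|\le2^{-j}$ and defect at most $\eta_j$. For $J=\mathbb R$, this uses periodicity. Choose $L\ge1/\eta_j$ on $[T_j,T_{j+2}]$ for every $j$.

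Fix a chain with $\|\phi_0\|\le z(t_0)$, $|u|\le z$ and cost at most $1$. We show by induction that its points with times in $[T_{j+1},T_{j+2}]$ satisfy $\omega\le2\gamma_j$.

If $t_0\ge T_j$, then $\|\phi_0\|\le2^{-j}$, and the bound follows directly from the choice of $\eta_j$. This covers all sufficiently negative $j$. If $t_0<T_j$, the statement for $j-2$ and (S8) bound the state at time $T_j$ by $N_j$. The part of the chain after $T_j$ then gives

$$\omega\le\max\{\sigma(N_j,T_{j+1}-T_j),\gamma_j\}+\gamma_j=2\gamma_j.$$

Since $m\ge2\gamma_j$ on $[T_{j+1},T_{j+2}]$, and (S8) bounds the state, the claim follows.

Take $J=\mathbb R^+$ and any $T>0$. The same argument applies with $T_j+kT$ in place of $T_j$, so Lemma A.1 gives a barrier $B_k$ for each translate of $(z,z,m)$ by $kT$. Lemma A.2 applies with unit weights and

$$a(s)=\exp(-z^{-1}(s)),\qquad\alpha(s)=\exp(-m^{-1}(s/2)).$$

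This proves (c), with $V$ regular and $\rho(s)=s$.

Assume from now on that the system is $T$-periodic.

(b)⇒(e): Construct one barrier $B$ for $(z,z,m)$ on $J=\mathbb R$, and put $B_k(t,\phi)=B(t-kT,\phi)$. Lemma A.2 then gives a $T$-periodic $V$. Repeat Step 4 of the preceding proof. If $V<\zeta(|u|)$, then (2.7) and (S8) bound $\|\phi\|$ in terms of $|u|$ alone. By periodicity, $C$ in (A.4) can be taken independent of $t$. The right side of (A.4) is then bounded by a $K_\infty$ function of $|u|$, so $V^2$ satisfies (e).

(e)⇒(c): Take $\zeta=2a_3$ and $\rho(s)=s/2$.

(b)⇒(d): Persistence and (S8) give TFC, and the estimate passes to limit solutions.

(d)⇒(b): By periodicity, it suffices to consider chains with $t_0\in[0,T]$. Let $Q$ be the set of all limits $(v,s,h,y)$ of

$$\Big(|u_k|_\infty,\ \|\phi_0^k\|,\ t_1^k-t_0^k,\ \big(\omega(t_1^k,\phi_1^k)-\gamma(|u_k|_\infty)\big)_+\Big)$$

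along null sequences of such chains. As before, $Q$ is closed, and TFC bounds $y$ when $v,s,h$ are bounded. Passing to subsequences in which $t_0^k$ converges, Lemma 2.6 shows that $y=0$ if $s=0$, and that

$$y\le\sigma\big(N(T+r+s+v+1),\,h-r\big)\qquad\text{if }h>r.$$

Apply Lemma 2.9, with $v$ as the first coordinate, and set $\hat a(s)=a(\beta(s)s)$. On $Q$ we obtain

$$y\le a(\beta(v)s)\,m(h)\le\hat a(s)m(h)+\hat a(v)m(0).$$

Thus the uniform estimate (2.3), with $2\hat a(s)m(h)$ in place of $\sigma(s,h)$ and $2(\gamma+m(0)\hat a)$ in place of $\gamma$, holds in the limit along every null sequence whose data converge. By TFC, every null sequence has such a subsequence. The estimate is therefore persistent.

The assertion concerning (C1) and (C2) follows from Lemma 2.4 and the fact that persistent estimates hold for solutions.

Finally, let the system be autonomous, let $V$ be as in (e), and put $\bar V(\phi)=\max_tV(t,\phi)$. This functional is Lipschitz on bounded sets and satisfies (2.7). If $y$ is a solution from $(0,\phi)$ with constant inputs, then (3.2) and autonomy give

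$$V(t+h,y_h)\le e^{-h}V(t,\phi)+(1-e^{-h})a_3(|u|)\qquad\text{for every }t\ge0.$$

Taking the maximum over $t$ yields the same inequality for $\bar V$. Hence $\bar V$ satisfies (3.2) with $\delta\equiv1$. ◁
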